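# Adaptive inertial hybrid steepest descent algorithms for split monotone variational inclusion problems: the exact step size region and a resonance criterion on its edge

Claude

*Autonomous unpublished manuscript*

**MSC Classification:** 47H09; 47H25; 47J25; 65K15

**Abstract.** We study the two inertial hybrid steepest descent algorithms of Zhou, Tan and Li for solvable split monotone variational inclusion problems in Hilbert spaces, with $\vartheta_1$- and $\vartheta_2$-inverse strongly monotone single-valued parts. For a resolvent parameter $\gamma$ and a constant factor $\sigma$ in the adaptive step size, we show that strong convergence can be guaranteed exactly when
$$0<\gamma\le 2\vartheta_1,\qquad 0<\sigma\le 2-\frac{\gamma}{2\vartheta_2},\qquad (\gamma,\sigma)\ne(2\vartheta_2,1).$$
On the edge $\gamma=2\vartheta_1$, the usual conditions $\beta_n\to0$ and $\sum\beta_n=\infty$ on the descent parameters are not enough. The sequence $\{\beta_n\}$ must also be free of resonances, which is an explicit condition on its exponential sums. This condition is necessary and sufficient in Euclidean spaces, and in Hilbert spaces when $\{\beta_n\}$ does not concentrate on sparse sets. As a consequence, we characterize the admissible parameters of Halpern's iteration in every finite dimension $d\ge2$, and in Hilbert spaces under the same non-concentration assumption.

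**KEYWORDS:** adaptive step size, Halpern iteration, hybrid steepest descent method, inertial technique, resonance, strong convergence

## 1 | INTRODUCTION

The split monotone variational inclusion problem (SMVIP) was proposed by Moudafi [2] and contains the split feasibility problem of Censor and Elfving [1]. It asks for a point of
$$\Omega=\{x\in\mathcal H_1:\ 0\in f_1(x)+B_1(x),\ \ 0\in f_2(Ax)+B_2(Ax)\}.$$
Here $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator between real Hilbert spaces, $B_i$ is maximal monotone and $f_i$ is $\vartheta_i$-inverse strongly monotone. Moudafi's method uses the mappings $W_i=J_\gamma^{B_i}(I-\gamma f_i)$, where $J_\gamma^{B}=(I+\gamma B)^{-1}$. It converges weakly and needs $\|A\|$. Yao et al. [4] avoided this norm by means of the adaptive step size of López et al. [3].

Zhou, Tan and Li [5] added a hybrid steepest descent step in the sense of Yamada [6]. Their Theorems 1 and 2 give strong convergence to the solution of a variational inequality over $\Omega$. They assume $\gamma<2\min\{\vartheta_1,\vartheta_2\}$, factors $\sigma_n\in(0,1)$ in the adaptive step size, and descent parameters with $\beta_n\to0$ and $\sum\beta_n=\infty$. Other methods, such as that of Izuchukwu et al. [7], weaken the assumptions on $f_i$ by changing the iteration. We keep the iteration and determine where it converges.

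Part of the answer is predicted by the averagedness constant of forward-backward mappings. This constant is due to Ogura and Yamada [8], it is tight [10], and it remains meaningful up to $\gamma=4\vartheta_i$ [9]. In the interior of the resulting parameter region the iteration mappings are strongly quasi-nonexpansive, a class for which the hybrid steepest descent method has been studied extensively (see [20] and its references). These arguments break down on the boundary.

The edge $\gamma=2\vartheta_1$ contains a classical problem. There $W_1$ can be any nonexpansive mapping $T$, and the algorithms include Halpern's iteration
$$x_{n+1}=\beta_nu+(1-\beta_n)Tx_n. \tag{1}$$
Halpern [11] showed that $\beta_n\to0$ and $\sum\beta_n=\infty$ are necessary for (1) to converge for all $T$. The question of which sequences are admissible goes back to him and to Reich [12]. The two conditions suffice when $T$ is averaged [17,18]. For general $T$, the sufficient conditions of Lions [13], Wittmann [14] and Xu [15], and those of Xu and Kim [16] for the hybrid steepest descent method, restrict the variation of $\{\beta_n\}$. Suzuki [19] compared the known sufficient conditions and strengthened the necessary ones, and He et al. [21] chose $\beta_n$ from the iterates. We know of no characterization in the literature. For the SMVIP there is a further obstacle: the adaptive step is not nonexpansive, so the usual comparison of consecutive iterates is unavailable even for $\beta_n=1/(n+1)$.

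Our contribution is threefold. Throughout, the inertial term obeys the condition of [5].

1. For constant $\sigma_n=\sigma$ and $\beta_n=1/(n+1)$, both algorithms converge strongly for all solvable problems if and only if $(\gamma,\sigma)$ belongs to
$$\mathcal P=\Big\{(\gamma,\sigma):\ 0<\gamma\le2\vartheta_1,\ \ 0<\sigma\le2-\frac{\gamma}{2\vartheta_2}\Big\}\setminus\{(2\vartheta_2,1)\}.$$
Thus both critical edges are admissible, except for one point. Outside $\mathcal P$, no choice of $\{\beta_n\}$ works for all problems.

2. On the edge $\gamma=2\vartheta_1$ we give a necessary and sufficient condition on $\{\beta_n\}$ in three settings:
   - $\mathcal H_1$ has finite dimension at least two;
   - $\mathcal H_1$ is arbitrary and $\{\beta_n\}$ does not concentrate, which holds for instance if it is comparable to a monotone sequence;
   - $\mathcal H_1$ is arbitrary, $f_1$ is a gradient, and $\sigma_n$ stays away from the upper edge of $\mathcal P$.

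3. In the first two settings, (1) converges for all nonexpansive mappings with a fixed point if and only if Halpern's two conditions hold and (1) converges for plane rotations. For example, $\beta_n=(2+\cos n^2)/(4n)$ is admissible and $\beta_n=(2+\cos n)/(4n)$ is not.

The proof borrows three classical ideas: averaging the nonexpansiveness inequality, as in the nonlinear ergodic theorems of Baillon [22] and Brézis and Browder [23]; the spectral criterion for linear weighted averages, as in Blum and Eisenberg [24]; and summation over windows of bounded mass, as in Kushner and Clark [25]. The new step is to compare the iterates with the weak limits of their own shifted averages. The adaptive step fixes these limits, so its quasi-nonexpansiveness is enough.

Sect. 2 collects the tools, and Sect. 3 states the algorithms and the control conditions. The main theorems are in Sect. 4 and applications are in Sect. 5. Sect. 6 contains the examples that prove sharpness.

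## 2 | PRELIMINARIES

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $\mathbb T$ is the unit circle. A mapping $f$ is *$\vartheta$-inverse strongly monotone* if $\langle fx-fy,x-y\rangle\ge\vartheta\|fx-fy\|^2$ for all $x,y$. Such a mapping is demiclosed at zero: if $x_k\rightharpoonup x$ and $fx_k\to0$, the defining inequality gives $fx=0$.

We use the following standard facts from [26]. Resolvents of maximal monotone mappings are firmly nonexpansive. The set $Fix(W_i)$ is the zero set of $f_i+B_i$, and it is closed and convex. If $\varphi$ is convex and $\nabla\varphi$ is $1/\vartheta$-Lipschitz, then $\nabla\varphi$ is $\vartheta$-inverse strongly monotone and
$$\frac\vartheta2\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac1{2\vartheta}\|y-x\|^2. \tag{2}$$

**Lemma 1** (Herglotz, see [27]). Every positive definite sequence $\{\rho(l)\}_{l\in\mathbb Z}$ has the form $\rho(l)=\int_{\mathbb T}\zeta^l\,d\omega(\zeta)$ for a unique finite positive measure $\omega$.

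The first assertion of the next lemma is known [8,9]. The second lets us reach the upper edge of $\mathcal P$.

**Lemma 2.** Let $f$ be $\vartheta$-inverse strongly monotone, $B$ maximal monotone and $\gamma>0$. Put $W=J_\gamma^B(I-\gamma f)$ and $\nu=1-\gamma/(4\vartheta)$. For two points $y,y'$, write
$$v=y-y',\qquad g=(I-W)y-(I-W)y',\qquad \Delta=\langle g,v\rangle-\nu\|g\|^2.$$
Then $\Delta\ge0$. If $\gamma\ne2\vartheta$, then $g\to0$ along every sequence of pairs for which $v$ is bounded and $\Delta\to0$.

*Proof.* Let $\phi=fy-fy'$. Monotonicity of $B$ at $Wy$ and $Wy'$ gives $\langle g-\gamma\phi,v-g\rangle\ge0$. This can be rearranged as
$$\Delta\ge\gamma\big(\langle\phi,v\rangle-\vartheta\|\phi\|^2\big)+\frac{\gamma}{4\vartheta}\|g-2\vartheta\phi\|^2,$$
and both terms on the right are nonnegative.

If $v$ is bounded and $\Delta\to0$, then $\phi$ is bounded and both terms tend to zero. Replacing $2\vartheta\phi$ by $g$ in the first one gives $\langle g,v\rangle-\frac12\|g\|^2\to0$. Hence $(\nu-\frac12)\|g\|^2\to0$. □

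An *average* $\mathbb E$ is a finitely supported probability vector $\{\pi_n\}$ on $\mathbb N$. We write $\mathbb E[v_{n+j}]=\sum_n\pi_nv_{n+j}$, so $n$ is always the summation index.

**Lemma 3.** Let $C$ be a nonempty closed convex subset of a Hilbert space, let $\{v_n\}$ be bounded and let $\delta_n\ge0$. Suppose that $v\in C$ whenever $\delta_{n_i}\to0$ and $v_{n_i}\rightharpoonup v$ for some indices $n_i$. If $\mathbb E_k$ are averages with $\mathbb E_k[\delta_n]\to0$, then every weak cluster point of $\{\mathbb E_k[v_n]\}$ lies in $C$.

*Proof.* Let $\{x:\langle x,e\rangle\le c\}$ contain $C$, and let $\varepsilon>0$. By weak compactness, $\delta_n$ is bounded away from zero on $\{n:\langle v_n,e\rangle>c+\varepsilon\}$. Hence $\langle v_n,e\rangle\le c+\varepsilon+M\delta_n$ for some $M$ and all $n$. Apply $\mathbb E_k$, and recall that $C$ is an intersection of closed half-spaces. □

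## 3 | ALGORITHMS AND CONTROL CONDITIONS

We assume $\Omega\ne\emptyset$ and keep the assumptions of [5] on the data.

(A1) $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear.

(A2) $f_i:\mathcal H_i\to\mathcal H_i$ is $\vartheta_i$-inverse strongly monotone for $i=1,2$.

(A3) $B_i:\mathcal H_i\to2^{\mathcal H_i}$ is maximal monotone for $i=1,2$.

(A4) $h:\mathcal H_1\to\mathcal H_1$ is $L_1$-Lipschitz.

(A5) $D:\mathcal H_1\to\mathcal H_1$ is $L_2$-Lipschitz and $\eta$-strongly monotone.

Put $\nu_i=1-\gamma/(4\vartheta_i)$ and $K=A^{-1}(Fix(W_2))$, so that $\Omega=Fix(W_1)\cap K$. For $z\in\mathcal H_1$ and $g=(I-W_2)Az$, the adaptive step is
$$U_nz=z-\lambda_nA^*g,\qquad \lambda_n=\begin{cases}\sigma_n\|g\|^2/\|A^*g\|^2,&g\ne0,\\0,&g=0.\end{cases}$$
Starting from any $x_0,x_1\in\mathcal H_1$, the algorithms of [5] read as follows.

**Algorithm 1.**
$$u_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=W_1U_nu_n,\qquad x_{n+1}=\beta_n\tau h(y_n)+(I-\beta_n\mu D)y_n.$$

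**Algorithm 2.** The same scheme with $y_n=U_nW_1u_n$.

We omit the stopping tests of [5], which detect a point of $\Omega$ but not necessarily the selected one. The control conditions are these.

(C1) $\{\beta_n\}\subset(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

(C2) $\{\alpha_n\}\subset[0,1)$ and $\alpha_n\|x_n-x_{n-1}\|/\beta_n\to0$.

(C3) $0<\gamma\le2\vartheta_1$ and $0<\inf\sigma_n\le\sup\sigma_n\le2\nu_2$, with $\sup\sigma_n<1$ if $\gamma=2\vartheta_2$.

(C4) $\mu>0$, $\tau\ge0$ and $\kappa:=\mu\eta-\tau L_1>0$.

For constant $\sigma_n=\sigma$, condition (C3) says that $(\gamma,\sigma)\in\mathcal P$. By (C4), the mapping $F=\mu D-\tau h$ is Lipschitz and $\kappa$-strongly monotone. So there is a unique $x^*\in\Omega$ with
$$\langle Fx^*,x-x^*\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{3}$$

**Definition 1.** The *mass* of a finite interval $I\subset\mathbb N$ is $\sum_{n\in I}\beta_n$. A *sequence of windows* is a sequence of intervals $I_k$ with bounded masses and $\min I_k\to\infty$. The *resonance set* $\mathcal R$ of $\{\beta_n\}$ consists of those $\zeta\in\mathbb T\setminus\{1\}$ for which
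$$\sum_{n\in I_k}\beta_n\zeta^n\not\to0$$
along some sequence of windows.

In one case we also need a non-concentration condition. Let $\bar\beta_{n,L}=\frac1L\sum_{l=1}^L\beta_{n-l}$.

(C5) For every sequence of windows,
$$\lim_{M\to\infty}\ \liminf_{L\to\infty}\ \limsup_{k\to\infty}\ \sum_{n\in I_k}\big(\beta_n-M\bar\beta_{n,L}\big)^+=0.$$

In words, little mass is carried by terms that are much larger than the mean of their predecessors.

**Lemma 4.** Let $\{c_n\}$ satisfy (C1), and suppose that $\sum_{n\in I_k}|c_{n+1}-c_n|\to0$ along each of its sequences of windows. This holds if $\sum|c_{n+1}-c_n|<\infty$ or $c_{n+1}/c_n\to1$. Then:

(i) the resonance set of $\{c_n\}$ is empty;

(ii) every $\{\beta_n\}$ with $0<\inf\beta_n/c_n\le\sup\beta_n/c_n<\infty$ satisfies (C5).

*Proof.* Part (i) follows from
$$(1-\zeta)\sum_{n=m}^Nc_n\zeta^n=c_m\zeta^m-c_N\zeta^{N+1}+\sum_{n=m}^{N-1}(c_{n+1}-c_n)\zeta^{n+1}.$$
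For (ii), let $\underline\xi\le\beta_n/c_n\le\bar\xi$ with $\underline\xi>0$. The two sequences have the same sequences of windows, and a fixed shift of such a sequence is again one. For $M\ge\bar\xi/\underline\xi$ we have
$$(\beta_n-M\bar\beta_{n,L})^+\le\frac{\bar\xi}{L}\sum_{l=1}^L|c_n-c_{n-l}|.$$
For fixed $L$, the sum of the right side over $I_k$ tends to zero. □

**Lemma 5.** Assume (C3). Then $U_n$ is well defined and has the following properties, where $w\in K$.

(i) $\|U_nz-w\|\le\|z-w\|$ for all $z$.

(ii) If $z_k\rightharpoonup z$ and $\|z_k-w\|^2-\|U_{n_k}z_k-w\|^2\to0$, then $z\in K$.

(iii) If $\sup\sigma_n<2\nu_2$, there is a constant $c$ with $\|U_nz-z\|^2\le c\,(\|z-w\|^2-\|U_nz-w\|^2)$ for all $n$ and $z$.

*Proof.* Apply Lemma 2 to $W_2$ and the pair $Az,Aw$. Since $\nu_2>0$ and $\langle A^*g,z-w\rangle\ge\nu_2\|g\|^2$, we have $A^*g\ne0$ whenever $g\ne0$. In that case $\lambda_n\ge\sigma_n/\|A\|^2$. Expanding the square gives
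$$\|z-w\|^2-\|U_nz-w\|^2=\lambda_n\big(2\Delta+(2\nu_2-\sigma_n)\|g\|^2\big).$$
This proves (i). It also proves (iii), because $\|U_nz-z\|^2=\lambda_n\sigma_n\|g\|^2$.

In (ii), the identity gives $\Delta\to0$ and $(2\nu_2-\sigma_{n_k})\|g\|^2\to0$. If $\gamma\ne2\vartheta_2$, then $g\to0$ by Lemma 2. If $\gamma=2\vartheta_2$, then $g\to0$ because $\sup\sigma_n<1=2\nu_2$. Finally, $I-W_2$ is $\nu_2$-inverse strongly monotone and hence demiclosed at zero, so $Az\in Fix(W_2)$. □

## 4 | CONVERGENCE ANALYSIS

Conditions (A1)–(A5) and (C1)–(C4) are in force in Lemmas 6–9, and $\{x_n\}$ is generated by either algorithm. We consider four cases.

**(a)** $\gamma<2\vartheta_1$.

**(b)** $\mathcal R=\emptyset$ and $\dim\mathcal H_1<\infty$.

**(c)** $\mathcal R=\emptyset$ and (C5) holds.

**(d)** $-1\notin\mathcal R$, $f_1$ is the gradient of a convex function, and $\sup\sigma_n<2\nu_2$.

After translating the origins to $x^*$ and $Ax^*$, we may assume $x^*=0$. Subtracting the constant $f_1(0)$ from $f_1$ and adding it to $B_1$ does not change $W_1$. So we may also assume $f_1(0)=0\in B_1(0)$. By Lemma 2,
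$$\|W_1z-W_1z'\|^2\le\|z-z'\|^2-(2\nu_1-1)\|(I-W_1)z-(I-W_1)z'\|^2, \tag{4}$$
and $2\nu_1-1\ge0$. In particular, $W_1$ is nonexpansive.

**Lemma 6.** The sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ are bounded, and
$$\|x_{n+1}\|^2\le(1-2\kappa\beta_n)\|x_n\|^2-2\beta_n\langle F0,y_n\rangle+o(\beta_n). \tag{5}$$

*Proof.* By (4), Lemma 5(i) and (C2), we have $\|y_n\|\le\|u_n\|\le\|x_n\|+o(\beta_n)$. For large $n$, the mapping $I-\beta_nF$ is Lipschitz with constant $1-\kappa\beta_n/2$. Since $x_{n+1}=y_n-\beta_nFy_n$, it follows that
$$\|x_{n+1}\|\le(1-\kappa\beta_n/2)\|x_n\|+\beta_n(\|F0\|+1)$$
for large $n$. This gives boundedness. To obtain (5), expand $\|y_n-\beta_nFy_n\|^2$ and use $\langle Fy_n,y_n\rangle\ge\kappa\|y_n\|^2+\langle F0,y_n\rangle$. □

To treat both algorithms together, put $s_n=u_n$ in Algorithm 1 and $s_n=W_1u_n$ in Algorithm 2. Let
$$t_n=U_ns_n,\qquad e_n=s_{n+1}-W_1t_n.$$
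Then $y_n=s_{n+1}-e_n$ in Algorithm 1 and $y_n=t_n$ in Algorithm 2. In both,
$$\|e_n\|\le\|u_{n+1}-y_n\|=O(\beta_n+\beta_{n+1}).$$
Choose $R\ge1$ with $\|s_n\|\le R$ for all $n$, and define the nonnegative numbers
$$d_n=\|s_n\|^2-\|t_n\|^2,\qquad d_n'=\|t_n\|^2-\|W_1t_n\|^2,\qquad \delta_n=d_n+d_n'+R\|e_n\|.$$
Since $\delta_n\le\|s_n\|^2-\|s_{n+1}\|^2+3R\|e_n\|$, there is a constant $c_0$ such that, for every finite interval $I$,
$$\sum_{n\in I}\delta_n\le c_0\Big(1+\sum_{n\in I}\beta_n\Big). \tag{6}$$
Lemma 5(i) can be rewritten as
$$2\langle t_n-s_n,w\rangle\ge-d_n\qquad(w\in K). \tag{7}$$

**Lemma 7.** Let $L\ge0$, and let $\mathbb E_k$ be averages with $\mathbb E_k[\delta_{n+j}]\to0$ for $0\le j\le L$. Suppose that
$$\mathbb E_k[s_{n+j}]\rightharpoonup a_j,\qquad \mathbb E_k[t_{n+j}]\rightharpoonup b_j\qquad(0\le j\le L+1).$$
Then, for $0\le j\le L$, we have $a_j\in K$ and
$$\|W_1z\|^2-2\langle W_1z,a_{j+1}\rangle\le\|z\|^2-2\langle z,b_j\rangle\qquad(z\in\mathcal H_1). \tag{8}$$
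Moreover, $\sum_{j=0}^L\|b_j-a_j\|^2\le R^2$.

*Proof.* Lemmas 3 and 5(ii) give $a_j\in K$. Nonexpansiveness of $W_1$ gives
$$\|W_1z\|^2-2\langle W_1z,W_1t_{n+j}\rangle\le\|z\|^2-2\langle z,t_{n+j}\rangle+d'_{n+j}.$$
Averaging this inequality and letting $k\to\infty$ yields (8). The choice $z=b_j$ in (8) gives
$$\|W_1b_j-a_{j+1}\|^2\le\|a_{j+1}\|^2-\|b_j\|^2. \tag{9}$$
Averaging (7) with $w=a_j$ gives $\langle b_j-a_j,a_j\rangle\ge0$. Therefore
$$\|b_j-a_j\|^2\le\|b_j\|^2-\|a_j\|^2\le\|a_{j+1}\|^2-\|a_j\|^2,$$
and the sum telescopes. □

From now on, $\{I_k\}$ is a sequence of windows whose masses $T_k$ tend to some $T>0$, and
$$\mathbb E_k[v_n]=\frac1{T_k}\sum_{n\in I_k}\beta_nv_n.$$

**Lemma 8.** Assume (C5), and let $\{\xi_n\}$ be bounded and nonnegative. If
$$\lim_{L\to\infty}\limsup_{k\to\infty}\frac1L\sum_{l=1}^L\mathbb E_k[\xi_{n+l}]=0,$$
then $\mathbb E_k[\xi_n]\to0$.

*Proof.* For fixed $l$, we have $\sum_{I_k}\beta_{n-l}\xi_n=\sum_{I_k}\beta_n\xi_{n+l}+o(1)$, because $\beta_n\to0$. Hence, for fixed $M$ and $L$,
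$$\mathbb E_k[\xi_n]\le\frac ML\sum_{l=1}^L\mathbb E_k[\xi_{n+l}]+\frac{\sup_n\xi_n}{T_k}\sum_{n\in I_k}(\beta_n-M\bar\beta_{n,L})^++o(1).$$
Take the upper limit in $k$, then the lower limit in $L$, and then let $M\to\infty$. □

The next lemma is the core of the paper.

**Lemma 9.** In each of the cases (a)–(d), every weak cluster point of $\{\mathbb E_k[y_n]\}$ lies in $\Omega$.

*Proof.* By a diagonal argument, we may pass to a subsequence along which the limits $a_j,b_j$ of Lemma 7 exist for all $j\ge0$. By (6) and $\max_{n\in I_k}\beta_n\to0$, we have $\mathbb E_k[\delta_{n+j}]\to0$ for each $j$. So Lemma 7 applies for every $L$. The weak limit of $\mathbb E_k[y_n]$ is $a_1$ in Algorithm 1 and $b_0$ in Algorithm 2. It suffices to show that both belong to $\Omega$.

In case (a), inequality (4) gives $(2\nu_1-1)\|t_n-W_1t_n\|^2\le d_n'$ with $2\nu_1>1$. Hence $b_0=a_1\in K$, and (9) gives $W_1b_0=b_0$. This settles case (a). For the other cases we may assume $\gamma=2\vartheta_1$.

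*Step 1: $b_j=a_j$ for all $j$.*

In case (d) this follows from Lemma 5(iii).

In case (b), suppose $\delta_{n_i}\to0$ and $s_{n_i}\to s$. Then $s\in K$ by Lemma 5(ii), and $t_{n_i}\to s$ by Lemma 5(i). By compactness, Lemma 3 applies to $v_n=t_n-s_n$ with $C=\{0\}$.

In case (c), fix a unit vector $e$ and an integer $L$, and put
$$\Xi_n=\sum_{l=0}^L\langle t_{n+l}-s_{n+l},e\rangle^2.$$
Suppose $\sum_{l=0}^L\delta_{n_i+l}\to0$. Apply Lemma 7 to the point masses at $n_i$, along subsequences for which the weak limits exist. It shows that every limit point of $\{\Xi_{n_i}\}$ lies in $[0,R^2]$. Lemma 3 on the real line then gives $\limsup_k\mathbb E_k[\Xi_{n+j}]\le R^2$. This bound does not depend on $L$, so Lemma 8 applies to $\xi_n=\langle t_{n+j}-s_{n+j},e\rangle^2$. Hence $\langle b_j-a_j,e\rangle=0$.

*Step 2: a comparison inequality.*

Take $z=t_n$ in (8), and use $b_j=a_j\in K$ together with (7). Since $\|a_{j+1}\|\le R$, we obtain
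$$\langle s_{n+1},a_{j+1}\rangle\ge\langle s_n,a_j\rangle-\delta_n\qquad\text{for all }n\text{ and }j. \tag{10}$$
If $w\in\Omega$ and $\|w\|\le R$, then $\|W_1t_n-w\|\le\|t_n-w\|$ and (7) give, in the same way, $\langle s_{n+1}-s_n,w\rangle\ge-\delta_n$. Consequently, for every finite interval $I$,
$$\sum_{n\in I}|\langle s_{n+1}-s_n,w\rangle|\le2R^2+2\sum_{n\in I}\delta_n. \tag{11}$$
By (6), (11) and $\max_{I_k}\beta_n\to0$, the number $\langle a_j,w\rangle$ does not depend on $j$.

It follows that the closed convex hull of $\{a_j\}$ contains at most one point of $\Omega$. Indeed, for two such points $w$ and $w'$, the difference $w-w'$ is orthogonal to both.

*Step 3: the mean and the spectral measure.*

Let $q$ be a weak limit of means $\frac1{L_i}\sum_{l=1}^{L_i}a_{j_i+l}$, where $L_i\to\infty$ and the $j_i\ge0$ are arbitrary. Then $q\in K$. Averaging (8) over $j$ gives $\|W_1z-q\|\le\|z-q\|$ for all $z$, and $z=q$ gives $q\in\Omega$. By Step 2 the point $q$ is unique, so all such means converge weakly to $q$.

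Put $v_j=a_j-q$. Step 2 gives $\langle v_j,q\rangle=0$, so $\langle a_i,a_j\rangle=\langle v_i,v_j\rangle+\|q\|^2$. Replace $n$ by $n+i$ in (10), apply $\mathbb E_k$ and let $k\to\infty$. This yields
$$\langle v_{i+1},v_{j+1}\rangle\ge\langle v_i,v_j\rangle. \tag{12}$$
Thus $\rho(i-j)=\lim_{l\to\infty}\langle v_{i+l},v_{j+l}\rangle$ exists, and $\rho$ is positive definite. By Lemma 1 there is a finite positive measure $\omega$ on $\mathbb T$ with
$$\langle v_i,v_j\rangle\le\rho(i-j)=\int_{\mathbb T}\zeta^{i-j}\,d\omega(\zeta). \tag{13}$$

*Step 4: $\omega(\{1\}\cup\mathcal R)=0$.*

In case (b), the weak convergence in Step 3 is strong. Therefore
$$\omega(\{1\})\le\int\Big|\frac1L\sum_{l=1}^L\zeta^l\Big|^2d\omega\le\sup_j\Big\|\frac1L\sum_{l=1}^Lv_{j+l}\Big\|^2\to0\qquad(L\to\infty).$$

In case (c), fix $i$ and $j$. By (10), the bounded sequence
$$\xi_n=\langle s_{n+i+1},a_{j+1}\rangle-\langle s_{n+i},a_j\rangle+\delta_{n+i}$$
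is nonnegative. We have
$$\lim_k\mathbb E_k[\xi_{n+l}]=\langle a_{i+l+1},a_{j+1}\rangle-\langle a_{i+l},a_j\rangle.$$
The Cesàro means of these numbers in $l$ tend to $\langle q,a_{j+1}-a_j\rangle=0$. By Lemma 8, equality holds in (12). Hence $\rho(l)=\langle v_l,v_0\rangle$, and
$$\omega(\{1\})=\lim_{L\to\infty}\frac1L\sum_{l=1}^L\langle v_l,v_0\rangle=0.$$

In case (d), write $f_1=\nabla\varphi$ with $\varphi(0)=0=\min\varphi$. Put $S=I-2\vartheta_1f_1$ and $J=J_\gamma^{B_1}$, so that $W_1=JS$. Since $J$ is firmly nonexpansive and $J0=0$,
$$d_n'\ge4\vartheta_1\big(\langle f_1t_n,t_n\rangle-\vartheta_1\|f_1t_n\|^2\big)+\|St_n-JSt_n\|^2,$$
and both terms on the right are nonnegative. Hence $\mathbb E_k[St_{n+j}]\rightharpoonup a_{j+1}$. By Lemma 3 and the demiclosedness of $I-J$, we get $a_{j+1}\in Fix(J)$. The two inequalities in (2) give
$$\varphi\Big(\frac{t_n+St_n}2\Big)\le\varphi(t_n)-\frac{\vartheta_1}2\|f_1t_n\|^2\le\langle f_1t_n,t_n\rangle-\vartheta_1\|f_1t_n\|^2\le\frac{d_n'}{4\vartheta_1}.$$
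By convexity and weak lower semicontinuity, $(a_j+a_{j+1})/2$ minimizes $\varphi$. For $j\ge1$ this midpoint also lies in $Fix(J)\cap K$, and hence in $\Omega$. By Step 2 it equals $q$. Thus $v_{j+1}=-v_j$ for $j\ge1$, and $\omega$ is carried by $\{-1\}$.

*Step 5: $v_0=v_1=0$.*

Put $\delta_n'=\delta_n+|\langle s_{n+1}-s_n,q\rangle|$. By (6) and (11), $\sum_{I_k}\delta_n'\le c_1$ for a constant $c_1$. By (10),
$$\langle s_{n+1},v_{j+1}\rangle\ge\langle s_n,v_j\rangle-\delta_n'. \tag{14}$$

Fix an integer $P\ge1$. For large $k$, split $I_k$ into $P$ consecutive intervals whose masses tend to $T/P$. Let $I=[m,N)$ be one of them, and let $j\in\{0,1\}$. For $n\in I$, iterating (14) gives
$$\langle s_{n+j},v_j\rangle\le\langle s_N,v_{N-n}\rangle+\sum_{i\in I}\delta_i'.$$
Multiplying by $\beta_n$ and summing, we get
$$\sum_{n\in I}\beta_n\langle s_{n+j},v_j\rangle\le R\Big\|\sum_{n\in I}\beta_nv_{N-n}\Big\|+\Big(\frac TP+o(1)\Big)\sum_{i\in I}\delta_i'.$$
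The weights $\beta_n$ are positive, so (13) yields
$$\Big\|\sum_{n\in I}\beta_nv_{N-n}\Big\|^2\le\int_{\mathbb T}\Big|\sum_{n\in I}\beta_n\zeta^n\Big|^2d\omega(\zeta).$$
As $k\to\infty$, the integrand is uniformly bounded. By Step 4 and Definition 1, it tends to zero $\omega$-almost everywhere. So the integral tends to zero.

Summing over the $P$ intervals and letting $k\to\infty$, we obtain
$$T\|v_j\|^2=T\langle a_j,v_j\rangle\le\frac{c_1T}{P}.$$
Since $P$ is arbitrary, $v_0=v_1=0$. Therefore $b_0=a_0=a_1=q\in\Omega$. □

**Theorem 1.** Assume $\Omega\ne\emptyset$, (A1)–(A5) and (C1)–(C4). In each of the cases (a)–(d), the sequence generated by Algorithm 1 or Algorithm 2 converges in norm to the unique solution $x^*$ of (3).

*Proof.* Put $S_n=\|x_n\|^2$. By Lemma 6, there is a constant $M>0$ with $S_{n+1}\le S_n+M\beta_n$ for all $n$.

Fix $T>0$, and partition $\mathbb N$ into consecutive intervals $I_k=[m_k,m_{k+1})$ with masses $T_k\to T$. For $n\in I_k$,
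$$S_{m_{k+1}}-MT_k\le S_n\le S_{m_k}+MT_k. \tag{15}$$
Lemma 9 and (3) give $\liminf_k\sum_{I_k}\beta_n\langle F0,y_n\rangle\ge0$. Summing (5) over $I_k$ and using (15), we obtain
$$(1+2\kappa T_k)S_{m_{k+1}}\le S_{m_k}+2\kappa MT_k^2+o(1).$$
Hence $\limsup_kS_{m_k}\le MT$, and (15) gives $\limsup_nS_n\le2MT$. Since $T>0$ is arbitrary, $x_n\to0=x^*$. □

**Theorem 2.** Let $\vartheta_1,\vartheta_2>0$ and $\alpha_n\equiv0$. The following statements hold for both algorithms.

(i) Let $\gamma>0$ and $\sigma_n\equiv\sigma>0$ with $(\gamma,\sigma)\notin\mathcal P$. Then there is a problem with $\mathcal H_1=\mathbb R^2$ and $\Omega=\{0\}$, satisfying (A1)–(A5) and (C4), and a starting point with the following property: $\inf_n\|x_n\|>0$ for every $\{\beta_n\}\subset(0,1)$.

(ii) Let $\gamma=2\vartheta_1$, assume (C1) and let $\zeta\in\mathcal R$. Then there is a problem with $\mathcal H_1=\mathbb R^2$, satisfying (A1)–(A5) and (C4), for which $x_n\not\to x^*$ from any starting point. If $\zeta=-1$, then $f_1$ can be taken to be the gradient of a convex function.

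*Proof.* Part (i) is established in Examples 6.1 and 6.2, and part (ii) in Example 6.3. □

These examples embed in any $\mathcal H_1$ of dimension at least two. It suffices to compose the data with the projection onto a plane and to start in that plane. Combining the two theorems with Lemma 4 gives the following characterizations.

**Corollary 1.** Let $\sigma_n\equiv\sigma$ and $\beta_n=1/(n+1)$. Each algorithm converges strongly to $x^*$ for all solvable problems satisfying (A1)–(A5), (C2) and (C4) if and only if $(\gamma,\sigma)\in\mathcal P$.

**Corollary 2.** Let $\gamma=2\vartheta_1$ and $\dim\mathcal H_1\ge2$, and assume (C1) and (C3). Suppose that $\dim\mathcal H_1<\infty$ or that (C5) holds. Then each algorithm converges strongly to $x^*$ for all solvable problems on $\mathcal H_1$ satisfying (A1)–(A5), (C2) and (C4) if and only if $\mathcal R=\emptyset$.

*Remark 1.* (I) Case (a) contains Theorems 1 and 2 of [5], once $\inf\sigma_n>0$ is added to their hypotheses. Indeed, $\gamma<2\vartheta_2$ gives $2\nu_2>1$. Their condition $\tau L_1<1-\sqrt{1-\mu(2\eta-\mu L_2^2)}$ implies (C4), because $L_2\ge\eta$.

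(II) The bound $\inf\sigma_n>0$ is used implicitly in [5] and cannot simply be dropped. On $\mathbb R$, take $A=D=I$, $f_1=f_2=B_1=0$, and let $B_2$ be the normal cone of $\{1\}$. With $\tau=0$, $\mu=1/4$, $\alpha_n=0$ and $\sigma_n=2^{-n}$, the iteration is
$$x_{n+1}=(1-\beta_n/4)\big((1-\sigma_n)x_n+\sigma_n\big).$$
It tends to $0$, whereas $\Omega=\{1\}$.

## 5 | THEORETICAL APPLICATIONS

### 5.1 | Split minimization problems

Let $\varphi_i$ be convex with $\ell_i$-Lipschitz gradient, and let $\psi_i$ be proper, convex and lower semicontinuous. With $f_i=\nabla\varphi_i$, $B_i=\partial\psi_i$ and $\vartheta_i=1/\ell_i$, the set $\Omega$ consists of those minimizers $x$ of $\varphi_1+\psi_1$ for which $Ax$ minimizes $\varphi_2+\psi_2$. Case (d) and Theorem 2(ii) give a criterion that needs neither (C5) nor a restriction on the dimension.

**Theorem 3.** Let $\gamma=2/\ell_1$ and $0<\inf\sigma_n\le\sup\sigma_n<2-\ell_2/\ell_1$, and assume (C1). Each algorithm converges strongly to $x^*$ for all solvable split minimization problems in Hilbert spaces, under (A4), (A5), (C2) and (C4), if and only if
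$$\sum_{n\in I_k}(-1)^n\beta_n\to0\quad\text{for every sequence of windows.}$$

### 5.2 | Halpern's iteration

Call $\{\beta_n\}\subset(0,1)$ *admissible* for a Hilbert space $\mathcal H$ if (1) converges strongly to $P_{Fix(T)}u$ whenever $C\subset\mathcal H$ is closed and convex, $T:C\to C$ is nonexpansive with a fixed point, and $u,x_1\in C$.

**Theorem 4.** Let $\dim\mathcal H\ge2$. Every admissible sequence satisfies (C1) and $\mathcal R=\emptyset$. Conversely, these two conditions imply admissibility if $\dim\mathcal H<\infty$ or if (C5) holds.

*Proof.* Halpern's choices $T=0$ and $T=I$ force $\beta_n\to0$ and $\sum\beta_n=\infty$. Example 6.3 with $\mu=1$ forces $\mathcal R=\emptyset$.

For the converse, take $f_1=\frac12(I-TP_C)$, which is $1$-inverse strongly monotone, together with $B_1=0$ and $\gamma=2$. Then $W_1=TP_C$. Let $A$, $f_2$ and $B_2$ be zero, and put $\vartheta_2=2$, $\sigma_n=1$, $\alpha_n=0$, $D=I-u$, $\mu=1$ and $\tau=0$. Algorithm 1 becomes (1), and Theorem 1 applies. □

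By Lemma 4, Theorem 4 contains the conditions $\sum|\beta_{n+1}-\beta_n|<\infty$ and $\beta_{n+1}/\beta_n\to1$ of [14,15]. Keeping a general $D$ in the proof gives the same sufficient conditions for the hybrid steepest descent method of [6,16].

## 6 | EXAMPLES

In Examples 6.1–6.3 we take $\alpha_n=0$ and $\tau=0$, and we identify $\mathbb R^2$ with $\mathbb C$. In each of them $W_1=I$ or $U_n=I$, so the two algorithms coincide.

**Example 6.1** (Beyond the two edges). Let $D=I$. In both situations below, $y_n=\chi x_n$ for a fixed complex number with $|\chi|>1$. If $\mu\in(0,1)$ satisfies $(1-\mu)|\chi|\ge1$, then $|x_n|$ is nondecreasing, although $\Omega=\{0\}$.

If $\gamma>2\vartheta_1$, take $f_1=I/\vartheta_1$ and let $B_1,A,f_2,B_2$ be zero. Then $\chi=1-\gamma/\vartheta_1<-1$.

If $\sigma>2-\gamma/(2\vartheta_2)$, take $f_1=B_1=0$ and $A=I$, and put $k=\gamma/(2\vartheta_2)$. Let $f_2$ and $B_2$ be multiplication by
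$$\phi=\frac{i\varepsilon k}{1+i\vartheta_2\varepsilon k}\qquad\text{and}\qquad b=i\varepsilon(1-k).$$
Then (A2) and (A3) hold, since $\operatorname{Re}(1/\phi)=\vartheta_2$ and $\operatorname{Re}b=0$. The mapping $I-W_2$ is multiplication by $g=\gamma(\phi+b)/(1+\gamma b)$. From $\phi+b=i\varepsilon+\vartheta_2k^2\varepsilon^2+O(\varepsilon^3)$ we get
$$\operatorname{Re}\frac1g=\frac{\vartheta_2k^2}{\gamma}+1-k+O(\varepsilon)=1-\frac{\gamma}{4\vartheta_2}+O(\varepsilon).$$
Here $\chi=1-\sigma g$. For small $\varepsilon>0$,
$$|\chi|^2=1+\sigma|g|^2\big(\sigma-2\operatorname{Re}(1/g)\big)>1.$$

**Example 6.2** (The exceptional point). Let $\gamma=2\vartheta_2$ and $\sigma=1$. Define $A:\mathbb R^2\to\mathbb R^3$ and a closed convex cone $Q$ by
$$A(a,b)=(a,b,0),\qquad Q=\{(a,b,c):|a|\le c,\ |b|\le c\}.$$
Take $f_2=(I-P_Q)/\vartheta_2$ and $f_1=B_1=B_2=0$. Then $\Omega=\{0\}$ and $I-W_2=2(I-P_Q)$.

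Let $x\neq0$ and $r=(I-P_Q)Ax$. Since $Q$ is a cone, $\langle A^*r,x\rangle=\|r\|^2$. Hence $U_nx$ is the reflection of $x$ in the line orthogonal to $A^*r$. For $x=(a,b)$ with $0\le b\le a$, a direct computation gives
$$A^*r=\begin{cases}(a/2,\,0),&b\le a/2,\\[2pt] \frac13(2a-b,\,2b-a),&b\ge a/2.\end{cases}$$

Call $\theta=\arcsin(b/\|x\|)$ the *elevation* of $x$, and let $\theta_0=\arctan\frac12$. The elevation $\phi(\theta)$ of $A^*r$ is continuous on $[0,\pi/4]$. It vanishes on $[0,\theta_0]$ and is positive on $(\theta_0,\pi/4]$. The reflection preserves the norm and changes the elevation to
$$\Theta(\theta)=\theta-2\phi(\theta).$$
By symmetry, the same holds when $a<0$.

Choose $\theta_1\in(\theta_0,\pi/4)$ so close to $\theta_0$ that $\Theta\ge\theta_0/2$ on $[\theta_0/2,\theta_1]$. The maximum $\theta_2$ of $\Theta$ on this interval is smaller than $\theta_1$. Put $c_*=\sin(\theta_0/2)$, and let $Z$ be the set of points with norm at least $c_*$ and elevation in $[\theta_0/2,\theta_1]$.

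Take $Dx=x-(0,1)$ and $\mu\in(0,1)$, so that
$$x_{n+1}=(1-\mu\beta_n)y_n+\mu\beta_n(0,1).$$
Suppose $x_n\in Z$. Then $\|y_n\|\ge c_*$ and the elevation of $y_n$ lies in $[\theta_0/2,\theta_2]$. Therefore
$$\|x_{n+1}\|\ge\langle x_{n+1},y_n/\|y_n\|\rangle\ge(1-\mu\beta_n)c_*+\mu\beta_nc_*=c_*.$$
The descent step does not lower the elevation. For small $\mu$, it raises the elevation by at most $\arcsin\big(\mu/((1-\mu)c_*)\big)\le\theta_1-\theta_2$. Hence $x_{n+1}\in Z$. An orbit that starts in $Z$ therefore never approaches $\Omega$, whatever the sequence $\{\beta_n\}$.

**Example 6.3** (Resonance). Let $\gamma=2\vartheta_1$ and $\zeta\in\mathbb T\setminus\{1\}$. Let $f_1$ be multiplication by $(1-\bar\zeta)/(2\vartheta_1)$. It is $\vartheta_1$-inverse strongly monotone, and it is the gradient of a convex function when $\zeta=-1$. Let $B_1,A,f_2,B_2$ be zero and $Dx=x-1$. Then $W_1x=\bar\zeta x$ and $x^*=0$.

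The numbers $w_n=\zeta^nx_n$ satisfy $w_{n+1}=(1-\mu\beta_n)w_n+\mu\beta_n\zeta^{n+1}$. Thus
$$\mu\zeta\sum_{n=m}^{N-1}\beta_n\zeta^n=w_N-w_m+\mu\sum_{n=m}^{N-1}\beta_nw_n.$$
If $x_n\to0$, the right side tends to zero along every sequence of windows, so $\zeta\notin\mathcal R$.

**Example 6.4** (Oscillating parameters). Let $\beta_n=\xi_n/n$, where the $\xi_n$ lie in a compact subinterval of $(0,1)$. Then (C1) holds, and (C5) holds by Lemma 4. For $\zeta\in\mathbb T\setminus\{1\}$, put $\Sigma_N=\sum_{n\le N}\xi_n\zeta^n$. We claim that
$$\zeta\notin\mathcal R\iff \Sigma_N/N\to0.$$
Sequences of windows are exactly the sequences of intervals $[m,N]$ with $m\to\infty$ and $N/m$ bounded. Summation by parts gives
$$\sum_{n=m}^N\beta_n\zeta^n=\frac{\Sigma_N}{N+1}-\frac{\Sigma_{m-1}}m+\sum_{n=m}^N\frac{\Sigma_n}{n(n+1)},\qquad |\Sigma_N-\Sigma_{m-1}|\le2N\max_{m\le n\le N}\Big|\sum_{l=m}^n\beta_l\zeta^l\Big|.$$
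The identity proves one implication. The inequality, with $m=\lceil\varepsilon N\rceil$ and $\varepsilon\to0$, proves the other.

For $\xi_n=(2+\cos n^2)/4$, Weyl's equidistribution theorem for polynomials with irrational leading coefficient [28] gives $\mathcal R=\emptyset$. This sequence is therefore admissible in every Hilbert space. On the other hand, $(\xi_{n+1}-\xi_n)^2$ has Cesàro mean $1/16$. So $\sum_{n=N}^{2N}|\beta_{n+1}-\beta_n|$ does not tend to zero, and the variation conditions quoted after Theorem 4 fail.

For $\xi_n=(2+\cos n)/4$ we get $\mathcal R=\{e^{i},e^{-i}\}$. On the edge $\gamma=2\vartheta_1$, this sequence works for all the split minimization problems of Theorem 3, but not for all SMVIPs.

## 7 | CONCLUSION

For constant $\sigma_n$, the region $\mathcal P$ is the exact range in which the two algorithms of [5] can be guaranteed to converge strongly. On its edge $\gamma=2\vartheta_1$, the absence of resonances is necessary. It is also sufficient in finite dimension, and in Hilbert spaces under (C5). If $f_1$ is a gradient and $\sup\sigma_n<2\nu_2$, only the resonance at $-1$ matters.

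One case is not settled here. For a general $f_1$ in infinite dimension, we do not know whether (C5) can be removed. The same restriction applies to the infinite-dimensional part of Theorem 4.
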